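# Minimax Learning from Corrupted Chain-of-Thought beyond Finite Classes: The Horizon Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

With clean chain-of-thought (CoT) traces, a next-token class of VC dimension $d$ can be learned from a number of examples independent of the trace length $T$. When tokens are corrupted independently after generation, the minimax rate was known only in terms of the cardinality of the class, and it was open whether independence of $T$ survives. We show that it does not, and we determine the rate. For binary tokens under unknown Huber contamination of level $\alpha$, put $\rho=2\sqrt{\alpha(1-\alpha)}$ and $B=\log(1/\rho)$. The worst-case sample complexity for token error $\epsilon$ and confidence $1-\delta$ is

$$\Theta\left(\frac d\epsilon\left[1+\frac{\log(e+T(1-\rho))}{B}+\frac{\log(1/\epsilon)}{TB}\right]+\frac{\log(1/\delta)}{\epsilon(1-\rho^T)}\right).$$

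At a fixed noise level, the complexity therefore grows as $d\log T$, whereas counting rollouts gives $dT$. The same rate holds for every known binary channel with row overlap $\rho$ when $\epsilon\ge e^{-T}$. For a general vocabulary $\Sigma$, the bounds match up to a factor $\log|\Sigma|$. We also obtain the rates for exact-trace and final-answer error.

## 1 Introduction

A clean reasoning trace consists of $T$ labeled examples of a single next-token rule. This is why its sample complexity is governed by the dimension of the next-token class, with no dependence on $T$ (Hanneke et al., 2026; Li, 2026). Anonymous (2027) studies traces whose tokens pass through a noisy channel after generation. The main theorem of that paper states that the minimax sample complexity over classes of at most $N$ models is

$$\Theta\left(\frac{\log N+\log(1/\delta)}{\epsilon(1-\rho^T)}\right),\tag{1}$$

where $\rho$ is the largest Bhattacharyya overlap between two rows of the channel. The bound is vacuous for infinite classes, and a class of dimension $d$ can have $2^{dT}$ rollout patterns on only $d$ prompts. That paper identifies the following as its central open question:

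*Does the dimension of the next-token class still control the sample complexity under corruption, or must the horizon enter?*

The clean arguments do not apply because the teacher's prefixes are hidden. Our starting point is that two candidates can be compared without those prefixes. We roll out both and read the observed trace only at the first $r$ positions where they differ. If one candidate is the teacher, the comparison depends only on contexts close to the clean trace, and there are few such contexts.

**Contributions.**

- We prove an upper bound for every class of finite Natarajan dimension, with logarithmic dependence on $T$ (Theorem 5.1). One of our estimators also recovers the upper bound in (1) (Theorem 4.2).
- We prove that the logarithm is necessary for every channel with $0<\rho<1$, even in dimension one and for improper learners. Under Huber contamination, our bounds match jointly in $d,T,\alpha,\epsilon,\delta$, up to a factor $O(\log|\Sigma|)$ (Theorem 5.2).
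- We treat a family of losses that runs from exact-trace error to token error. We also show that final-answer error has the same worst-case rate as exact-trace error.

## 2 Related Work

**Clean CoT supervision.** Joshi et al. (2025) prove a bound with complexity term $d\log T$ for full traces, and show that final answers alone can require order $dT$ examples. Hanneke et al. (2026) remove the dependence on $T$ for full traces. Li (2026) obtains the optimal rate, and Altabaa et al. (2026) attain it by bagging for binary tokens. Our counting lemma interpolates between the two growth bounds of Joshi et al. Our hardest instances borrow their device of a model that writes out its own parameter before answering a query about it.

**Noisy traces and labels.** The closest work is Anonymous (2027), whose observation model, Chernoff bound and two-point construction we reuse. Sriraman et al. (2026) study expert noise that feeds back into the trajectory, where offline learning can be exponentially costly in the horizon. Doron-Arad et al. (2026) study stochastic teachers. In both, a full trace reveals the contexts on which the teacher acted. For $T=1$, our problem is classification with bounded noise, and our $\log(1/\epsilon)$ lower bound adapts the sparse-class argument of Massart and Nédélec (2006).

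**Testing and aggregation.** Our selection rules are a $\rho$-estimator (Baraud and Birgé, 2018) and a T-estimator (Birgé, 2006), applied to truncated comparisons. Our bagging lemma follows the leave-one-out argument of Hanneke and Shaeiri (2026); see also Montasser (2026). Choosing one witness token per trace is due to Altabaa et al. (2026), and the conversion to high probability is due to Aden-Ali et al. (2023). The three-stage design is modeled on Schapire (1990).

## 3 Problem Setting

**Notation.** The vocabulary $\Sigma$ has $q\ge2$ tokens. Prompts are drawn from an unknown distribution $\mu$ on $\mathcal X\subseteq\Sigma^\star$. We write $d_{\rm H}$ for Hamming distance and $\mathrm{BC}(P,P')=\sum_z\sqrt{P(z)P'(z)}$. Logarithms are natural, and $c,c_0,C$ denote positive universal constants.

**Autoregressive models.** A model is a map $\pi:\mathcal X\times\Sigma^{<T}\to\Sigma$, and its arguments are called *contexts*. Its rollout $R_\pi(x)=y_{1:T}$ is defined by $y_t=\pi(x,y_{<t})$. For a possibly infinite class $\Pi$, let $\Pi_{1:T}=\{R_\pi:\pi\in\Pi\}$.

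The Natarajan dimension of $\Pi$ is the largest number of contexts that can each be assigned two distinct tokens so that $\Pi$ realizes every choice between them. For $q=2$, it is the VC dimension.

**Assumption 3.1 (Dimension and realizability).** *The class $\Pi$ has Natarajan dimension at most $d$, where $d\ge1$, and contains the teacher $\pi^\star$. We write $R^\star=R_{\pi^\star}$.*

**Token channels.** The learner receives i.i.d. examples $W_i=(x_i,z_i)$ with $x_i\sim\mu$. Given $x_i$, the tokens $z_{i,t}\sim M(R^\star_t(x_i),\cdot)$ are independent. There are two regimes.

- **Known channel.** The learner knows the stochastic matrix $M$. Set $\rho=\max_{a\ne b}\mathrm{BC}(M(a,\cdot),M(b,\cdot))$ and $\Delta=\min_{a\ne b}\mathrm{KL}(M(b,\cdot)\|M(a,\cdot))$.
- **Unknown Huber channel.** Here $M=(1-\alpha)\mathrm{Id}+\alpha M'$, where $\alpha\in(0,1/2)$ is given and the stochastic matrix $M'$ is unknown. Set $\rho=2\sqrt{\alpha(1-\alpha)}$ and $\Delta=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$.

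We assume $0<\rho<1$, since $\rho=0$ is equivalent to clean supervision. Define

$$B=\log(1/\rho),\qquad \Gamma_r=1-\rho^r.$$

In the Huber regime, $\Delta\le4B$ (Lemma B.2).

**Losses and minimax criterion.** For $J\in[T]$, let

$$\ell_J(u,v)=\frac{\min\{d_{\rm H}(u,v),J\}}{J},\qquad L_J(g)=\mathbb E_{X\sim\mu}\,\ell_J(g(X),R^\star(X)).$$

Thus $L_T$ is the token error used in (1), and $L_1$ is exact-trace error.

Let $n_J^\star(\epsilon,\delta;\Pi)$ be the least sample size at which some learner achieves $L_J\le\epsilon$ with probability at least $1-\delta$, for every $\mu$, every teacher and every channel allowed by the regime. Learners may be randomized and improper. Let $n^\star_{J,\rm wc}(\epsilon,\delta;d)$ be its supremum over prompt spaces and classes of dimension at most $d$.

## 4 Warm-Up: Weak Evidence per Trace

We first give two bounds that hold for all parameters and suffice when $JB\le1$.

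**Theorem 4.1 (Basic lower bound).** *In either regime, for all $d\ge1$, $J\in[T]$ and $\epsilon,\delta\in(0,c_0)$,*

$$n^\star_{J,\rm wc}\ge c\left[\frac d\epsilon\left(1+\frac{\log(eT/J)}B+\frac{\log(1/\epsilon)}{J\Delta}\right)+\frac{\log(1/\delta)}{\epsilon\Gamma_J}\right].$$

For the upper bound, define the score of token $a$ against token $b$ by

$$s_{ab}(z)=\tfrac12\log\frac{M(a,z)}{M(b,z)}\quad\text{(known)},\qquad s_{ab}(z)=\lambda\big(\mathbf 1\{z=a\}-\mathbf 1\{z=b\}\big)\quad\text{(Huber)},$$

where $\lambda=\frac12\log\frac{1-\alpha}\alpha$. Let $D_r(u,v)$ consist of the first $r$ positions at which $u$ and $v$ differ, or all such positions if there are fewer. We call $r$ the *window*, and set

$$S_r(u,v;z)=\sum_{t\in D_r(u,v)}s_{u_tv_t}(z_t).$$

We read $0/0$ as $1$ and assign the value $0$ to a sum containing both $+\infty$ and $-\infty$. Scores are then antisymmetric. Almost surely, neither convention is needed when one argument is the clean trace.

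Let $\psi(u,u;z)=0$. For $u\ne v$, let

$$\psi(u,v;z)=\kappa(u,v)\tanh\big(S_r(u,v;z)/2\big).$$

In the Huber regime, $\kappa=1$. For a known channel,

$$\kappa(u,v)=\frac{\Gamma_r\,\ell_r(u,v)}{h(u,v)},\qquad h(u,v)=1-\prod_{t\in D_r(u,v)}\mathrm{BC}\big(M(u_t,\cdot),M(v_t,\cdot)\big).$$

The *window estimator* is

$$\widehat\pi\in\arg\min_{\pi\in\Pi}\ \max_{\pi'\in\Pi}\ \sum_{i=1}^n\psi\big(R_{\pi'}(x_i),R_\pi(x_i);z_i\big).\tag{2}$$

**Theorem 4.2 (Upper bound for the window estimator).** *Let $r\in[T]$, $H_r=r\log(eqT/r)$ and $\epsilon,\delta\in(0,1)$. Under Assumption 3.1, in either regime, $L_r(R_{\widehat\pi})\le\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge C\,\frac{\min\big\{dH_r+d\log(1/\epsilon),\ \log(2|\Pi_{1:T}|)\big\}+\log(1/\delta)}{\epsilon\Gamma_r}.$$

**Remark 4.3 (Matching rate for weak evidence).** Taking $r=T$ recovers the upper bound in (1). If $JB\le1$, then $\Gamma_J\asymp JB$, and the choice $r=J$ matches Theorem 4.1 in the binary Huber regime. For token error with $TB\le1$, the rate is

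$$\frac d{\epsilon B}+\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon TB}.$$

In this range, (1) decreases as $1/T$, whereas the first term here does not decrease at all. A longer trace can contain more unknown information even though the dimension stays fixed.

## 5 Full-CoT Learning at Every Horizon

From now on, let

$$j=\min\{J,\lceil1/B\rceil\}.$$

When $JB\ge1$, this is the number of disagreements needed for a constant amount of evidence.

### 5.1 Estimators and upper bounds

If $JB<1$, we use (2) with $r=J$. Suppose $JB\ge1$. The denominator $\Gamma_r$ in Theorem 4.2 is at most one, so that bound does not reflect the additional evidence in long or nearly clean traces. We use two further tools.

**Tournaments.** A *test* consists of a window $r$ and a filter $\chi:\mathcal X\times\Sigma^T\to\{0,1\}$. For a sample and two models $\pi,\pi'$, let $I$ be the set of indices with $\chi(x_i,R_\pi(x_i))=\chi(x_i,R_{\pi'}(x_i))=1$. The *score* of $\pi$ against $\pi'$ and their *separation* are, respectively,

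$$\sum_{i\in I}S_r(R_\pi(x_i),R_{\pi'}(x_i);z_i),\qquad \sum_{i\in I}\ell_r(R_\pi(x_i),R_{\pi'}(x_i)).$$

Given a list of tests, let $U(\pi)$ be the largest separation over all tests and opponents for which $\pi$ has a nonpositive score. The tournament returns a minimizer of $U$. Ties are resolved as a function of the unordered sample.

**Bagging.** For a sample $W$, let $\nu_W$ be the law of the tournament's output on a uniformly random subset of its indices. Define the vote $v_W(x)\in\Sigma^T$ as follows.

- If $j=1$, generate it autoregressively, taking the plurality next token under $\nu_W$ at each step.
- If $j>1$, take a string $v$ maximizing $\nu_W\{\pi:d_{\rm H}(R_\pi(x),v)<j\}$.

Given $2n$ examples, the *bagged tournament* outputs, at $x$, a string within distance $2(j-1)$ of as many as possible of the votes $v_{W_{<m}}(x)$, $n<m\le2n$. Ties between tokens or strings follow a fixed order.

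**Three stages.** We use independent samples of sizes $n$, $2n$ and $2n$.

1. Let $g_1$ be the rollout of (2) with window $j$.
2. Let $g_2$ be the bagged tournament with two tests. One has window $J$ and filter $1$. The other has window $j$ and filter $\mathbf 1\{d_{\rm H}(v,g_1(x))\ge j\}$.
3. Put $\mathcal D=\{x:d_{\rm H}(g_1(x),g_2(x))>5(j-1)\}$. Let $g_3$ be the bagged tournament with window $j$ and filter $\mathbf 1\{x\in\mathcal D\}$.

The output is $g_3$ on $\mathcal D$ and $g_1$ elsewhere. The second stage locates the costly errors of the first, and the third relearns the teacher on the small region where they occur.

**Theorem 5.1 (PAC upper bound).** *Under Assumption 3.1, in either regime, for all $J\in[T]$ and $\epsilon,\delta\in(0,1/2)$,*

$$n_J^\star(\epsilon,\delta;\Pi)\le C\left[\frac d\epsilon\left(\log q+\frac{\log(eqT/j)}B+\frac{\log(1/\epsilon)}{JB}\right)+\frac{\log(1/\delta)}{\epsilon\Gamma_J}\right].$$

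### 5.2 Matching minimax rates

Theorem 4.1 gives no growth in $T$ for token error. To obtain it, we let the teacher write a random bit string and then repeat a parity of that string selected by the prompt. Predicting a fresh parity requires nearly exact knowledge of the string, while each training parity reveals at most one bit.

Define

$$\mathcal R_J=\frac d\epsilon\left(1+\frac{\log(eT/j)}B+\frac{\log(1/\epsilon)}{JB}\right)+\frac{\log(1/\delta)}{\epsilon\Gamma_J}.$$

**Theorem 5.2 (Minimax rates over classes of dimension $d$).** *Let $d\ge1$, $J\in[T]$ and $\epsilon,\delta\in(0,c_0)$.*

*(i) For the unknown Huber channel and every $\alpha\in(0,1/2)$,*

$$c\,\mathcal R_J\le n^\star_{J,\rm wc}(\epsilon,\delta;d)\le C(\log q)\,\mathcal R_J.\tag{3}$$

*(ii) For every known channel with $0<\rho<1$, (3) holds if $\epsilon\ge(eT/j)^{-J}$. For smaller $\epsilon$, the upper bound is unchanged, and the lower bound holds with $J\Delta$ in place of $JB$.*

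*(iii) The statements for $J=1$ also hold for the final-answer loss $\mathbf 1\{u_T\ne v_T\}$.*

**Remark 5.3 (Horizon and noise level).** For $J=T$, we have $\log(eT/j)\asymp\log(e+T(1-\rho))$, which gives the rate in the abstract. For a fixed binary Huber family, the rates for token error and exact-trace error are, respectively,

$$\frac{d\log(eT)+\frac dT\log(1/\epsilon)+\log(1/\delta)}\epsilon
\qquad\text{and}\qquad
\frac{d\log(T/\epsilon)+\log(1/\delta)}\epsilon.$$

For fixed $d,q,\epsilon,\delta$, the sample complexity stays bounded as $T$ grows exactly when $B=\Omega(\log T)$. In the Huber regime, this means $\alpha\le T^{-\Omega(1)}$. The rate also loses the product form of (1), since its terms depend on the channel in different ways.

Proofs are in Appendices B and C.

## 6 Conclusion

Independent token corruption makes CoT learning depend on the horizon, and the worst-case dependence is logarithmic. Corrupted traces thus retain most of the advantage of clean traces over final-answer supervision, for which the dependence can be linear. Appendix A lists what remains unresolved.

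## A Discussion and Future Directions

**Vocabulary size.** Our bounds differ by a factor $O(\log q)$. Some dependence on $q$ is unavoidable when complexity is measured by Natarajan dimension, even for clean data and $T=1$ (Brukhim et al., 2022). We do not determine its order.

**Known channels at very high accuracy.** If $\Delta\gg B$, the coefficient of $\log(1/\epsilon)$ remains open. For token error, this matters only when $\epsilon<e^{-T}$.

**Algorithms.** We make no claim of computational efficiency. Our Huber estimators use $\alpha$, which the minimax criterion permits but the finite-class ERM of Anonymous (2027) does not need. Their analysis uses only that, given the prompt, tokens are independent and each is correct with probability at least $1-\alpha$. The contamination may therefore depend on the prompt and the position.

## B Proofs for Section 4

The example space is countable, so the function classes below are pointwise measurable. On a fixed sample, each objective takes finitely many values, so the extrema defining the estimators are attained.

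### B.1 Auxiliary facts

We use three standard results.

**Growth.** A class of Natarajan dimension at most $d$ has at most $\sum_{i\le d}\binom ki\binom q2^i$ restrictions to $k$ contexts (Haussler and Long, 1995). This is at most $e^d(1+kq^2/d)^d$. Hence, for any $V,\Lambda\ge1$, the logarithm of the number of restrictions to at most $mV$ contexts is at most

$$d\log(eq^2V\Lambda)+m/\Lambda.\tag{4}$$

**Testing.** The overlap $\mathrm{BC}$ is multiplicative over products. Every test between $P$ and $P'$ has equal-prior error at least $\mathrm{BC}(P,P')^2/4$.

**Empirical processes.** Let $\mathcal F$ be pointwise measurable with envelope $F\le1$. Suppose its $L_2(Q)$ covering number at radius $\eta\|F\|_Q$ is at most $(A/\eta)^v$ for every finitely supported $Q$ and $\eta\in(0,1]$, where $A\ge e$ and $v\ge1$. Suppose also that $\sup_fPf^2\le\sigma^2\le PF^2$. Then, with probability at least $1-\delta$,

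$$\sup_{f\in\mathcal F}|P_nf-Pf|\le C\left(\sigma\sqrt{\frac{\mathcal H}n}+\frac{\mathcal H}n\right),\qquad \mathcal H=v\log\frac{A\|F\|_P}\sigma+\log\frac1\delta.\tag{5}$$

This combines Corollary 5.1 of Chernozhukov et al. (2014) with the concentration inequality of Bousquet (2002). For finite $\mathcal F$, Bernstein's inequality gives (5) with $\mathcal H=\log(2|\mathcal F|/\delta)$.

Define the *record* of $v$ relative to $u$ by $\phi_r(u,v)=\{(t,v_t):t\in D_r(u,v)\}$. Put $V_r=e^{H_r}=(eqT/r)^r$.

**Lemma B.1 (Counting records).**

1. *For fixed $u$, there are at most $V_r$ records.*
2. *Fix $m$ pairs $(x_i,u_i)$. The number $G$ of tuples $(\phi_r(u_i,R_\pi(x_i)))_{i\le m}$, as $\pi$ ranges over $\Pi$, satisfies $\log G\le3dH_r+d\log\Lambda+m/\Lambda$ for every $\Lambda\ge1$.*
3. *Let $Q$ be a distribution on pairs $(x,u)$ and let $\eta\in(0,1]$. If the records of $N$ models differ pairwise with $Q$-probability greater than $\eta$, then $N\le(V_r/\eta)^{8d}$.*

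*Proof.* Part 1 follows from $\sum_{i\le r}\binom Tiq^i\le V_r$.

To compute a record, run $\pi$ until its $r$-th disagreement with $u$ or until the horizon. Every prefix queried has fewer than $r$ disagreements with $u$. The number of such prefixes is

$$\sum_{t=0}^{T-1}\sum_{i=0}^{r-1}\binom ti(q-1)^i=\sum_{i=0}^{r-1}\binom T{i+1}(q-1)^i\le V_r.$$

Part 2 now follows from (4) and $H_r\ge\log(eq)$.

For part 3, we use the sampling argument of Dudley (1978). Assume $N\ge2$ and draw $m=\lceil2\log N/\eta\rceil$ pairs from $Q$. Since $\binom N2e^{-\eta m}<1$, some draw distinguishes all $N$ models. Part 2 with $\Lambda=4/\eta$ gives

$$\log N\le3dH_r+d\log(4/\eta)+\tfrac12\log N+\tfrac14.$$

Rearrange and use $H_r\ge\log(2e)$. ∎

**Lemma B.2 (Scores).** *Let $Z$ be the corrupted version of $u$. For every $v$,*

$$\mathbb Ee^{-S_r(u,v;Z)}\le\rho^{\,r\ell_r(u,v)}.\tag{6}$$

*Moreover, $\psi=\psi(u,v;Z)$ satisfies*

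$$|\psi|\le1,\qquad \mathbb E\psi\ge\tfrac12\Gamma_r\ell_r(u,v)+\tfrac12\mathbb E\psi^2,\qquad \mathbb E\psi^2\le2r^2\Gamma_r.\tag{7}$$

*In the Huber regime, $\Delta\le4B$.*

*Proof.* Suppose the clean token is $a$. For a known channel, $\mathbb Ee^{-s_{ab}}$ equals the overlap of rows $a$ and $b$. In the Huber regime, it is at most $(1-\alpha)e^{-\lambda}+\alpha e^\lambda=\rho$. Independence gives (6).

Assume $u\ne v$. Put $\xi=e^{-S_r}$ and $t=\tanh(S_r/2)=(1-\xi)/(1+\xi)$. By (6) and concavity of $k\mapsto1-\rho^k$, we have $1-\mathbb E\xi\ge\Gamma_r\ell_r$. For a known channel, $1-\mathbb E\xi=h$. Thus, in both regimes, $\kappa\le1$ and $\kappa(1-\mathbb E\xi)\ge\Gamma_r\ell_r$. The first two claims in (7) follow, using

$$\frac{1-\xi}2=t-\frac{t^2}{1+t}\le t-\frac{t^2}2.$$

For a known channel, $\mathbb E\xi^2\le1$, so

$$\mathbb E\psi^2\le\kappa^2\,\mathbb E(1-\xi)^2\le2\kappa^2h\le2\Gamma_r.$$

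In the Huber regime, $\cosh\lambda=1/\rho$, so

$$\psi^2\le r^2\tanh^2(\lambda/2)=r^2\frac{1-\rho}{1+\rho}\le r^2\Gamma_r.$$

Finally, concavity gives $B=\int_0^\lambda\tanh s\,ds\ge\frac12\lambda\tanh\lambda=\Delta/4$. ∎

### B.2 Proof of Theorem 4.1

All constructions use two tokens $a,b$. For a known channel, they attain $\rho$, except in the construction for $\log(1/\epsilon)$, where they attain $\Delta$. In the Huber regime, let $M'$ exchange $a$ and $b$. Their rows then have overlap $\rho$ and divergence $\Delta$.

A *cell* consists of a finite prompt set, a finite parameter set, and strings $y_\theta(x)\in\{a,b\}^T$. Both sets carry the uniform distribution. Define

$$\pi_\theta(x,s)=\begin{cases}b&\text{if $sb$ is a prefix of $y_\theta(x)$},\\ a&\text{otherwise.}\end{cases}$$

By induction on the position, the rollout of $\pi_\theta$ is $y_\theta$.

Call the cell *laminar* if the sets $\{\theta:\pi_\theta(x,s)=b\}$ are pairwise nested or disjoint. No two contexts of a laminar cell are shattered. Hence $d$ copies on disjoint prompt sets, with independent parameters, form a class of dimension at most $d$. Choosing prompts of equal length makes these models functions of the concatenation $xs$, so they are also time-invariant in the sense of Joshi et al. (2025).

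**Lemma B.3 (From one cell to $d$ cells).** *Fix a loss with values in $[0,1]$. Suppose that, for every integer $0\le m\le m_0$, the Bayes risk in a laminar cell after $m$ examples is at least $1/24$. Then the worst-case sample complexity is at least $cd\max\{1,m_0\}/\epsilon$ for $\epsilon,\delta<1/96$.*

*Proof.* Give each of $d$ copies mass $\beta/d$, where $\beta=96\epsilon$. Put the remaining mass on a prompt where every model always outputs $a$.

Suppose $n\beta/d\le(\lfloor m_0\rfloor+1)/2$. By Markov's inequality, each cell receives at most $m_0$ examples with probability at least $1/2$. Given the assignment of examples to cells, the other cells are independent of this cell's parameter and data.

The part $L'$ of the risk incurred on the cells therefore satisfies $\mathbb EL'\ge\beta/48$ and $L'\le\beta$. It follows that $\Pr(L'>\epsilon)\ge1/96$, so the learner fails for some teacher. ∎

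**The terms $1+\log(eT/J)/B$.** Take one prompt and $y_\theta=\theta\in\{a,b\}^T$. Each set $\{\theta:\pi_\theta(x,s)=b\}$ is empty or specified by a prefix, so the cell is laminar.

Let $m\le m_0:=\log(eT/J)/(2B)$. The posterior after $m$ examples factorizes over positions. The posterior error probabilities of the positions are i.i.d., with mean at least $\rho^{2m}/4\ge J/(4eT)$. The number of errors of any predictor thus stochastically dominates $Y\sim\mathrm{Bin}(T,J/(4eT))$.

We have $\min\{Y,J\}\ge Y-Y^2/(4J)$ and $\mathbb EY^2\le2J\,\mathbb EY$. The Bayes risk is therefore at least $\mathbb EY/(2J)=1/(8e)>1/24$, and Lemma B.3 applies.

**The $\log(1/\epsilon)$ term.** Let $N=\lfloor1/(8\epsilon)\rfloor\ge16$, and index both prompts and parameters by $[N]$. Set $y_\theta(\theta)=a^{T-J}b^J$ and $y_\theta(x)=a^T$ for $x\ne\theta$. The defining sets are empty or singletons, so the cell is laminar. Take $d$ copies, with $\mu$ uniform on all $dN$ prompts.

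Fix one cell and condition on the other parameters. Compare the sample law with the law in which this cell always produces $a^T$. Their KL divergence is $nJ\Delta/(dN)$, which bounds the mutual information between the sample and the cell's parameter. If it is at most $\frac14\log N$, Fano's inequality shows that every estimate of this parameter errs with probability at least $1/2$.

In each cell, decode the learner's output to the nearest parameter in the $\mu$-weighted $\ell_J$ metric. Distinct parameters are at distance $2/(dN)$, so each decoding error contributes at least $1/(dN)$ to the risk. With probability at least $1/3$, at least $d/4$ cells are decoded incorrectly, and the risk is then at least $1/(4N)>\epsilon$. Thus $n\ge dN\log N/(4J\Delta)$ is necessary.

**The $\log(1/\delta)$ term.** Take two teachers that differ only on a prompt of mass $4\epsilon$, where they produce $a^T$ and $a^{T-J}b^J$. A predictor with risk at most $\epsilon$ identifies the teacher. The testing bound gives

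$$\delta\ge\tfrac14(1-4\epsilon\Gamma_J)^{2n},$$

and hence $n\ge c\log(1/\delta)/(\epsilon\Gamma_J)$.

The maximum of these three bounds is at least one third of their sum. ∎

### B.3 Proof of Theorem 4.2

Let $f_\pi(x,z)=\psi(R^\star(x),R_\pi(x);z)$, and put $\tau=\epsilon\Gamma_r/2$. By (7),

$$Pf_\pi\ge\tfrac12\Gamma_rL_r(R_\pi),\qquad Pf_\pi^2\le2Pf_\pi.$$

Consider the rescaled class

$$\mathcal F=\left\{\frac{\tau f_\pi}{\max\{Pf_\pi,\tau\}}:\pi\in\Pi\right\}.$$

Its second moments are at most $\sigma^2:=2\tau$. It has the envelope $F\le1$ given by

$$F(x,z)^2=\max\Big\{\sigma^2,\ \max_v\psi(R^\star(x),v;z)^2\Big\}.$$

The function $\psi(u,v;z)$ depends on $v$ only through its record. Lemma B.1(1) and (7) therefore give

$$1\le PF^2/\sigma^2\le1+2r^2V_r/\epsilon.$$

To cover $\mathcal F$ in $L_2(Q)$, reweight $Q$ proportionally to $F^2$ and map $(x,z)$ to $(x,R^\star(x))$. Take a maximal set of models whose records are separated at scale $\eta^2/64$ under this distribution. It approximates every $f_\pi$ within $\eta\|F\|_Q/4$. Round the rescaling factors to multiples of $\eta/4$. This gives a cover of radius $\eta\|F\|_Q/2$, and hence one of radius $\eta\|F\|_Q$ with centers in $\mathcal F$. By Lemma B.1(3), its size is at most

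$$\frac5\eta\left(\frac{64V_r}{\eta^2}\right)^{8d}\le(V_r/\eta)^{Cd}.$$

Since $r^2\le V_r$, inequality (5) applies with $\mathcal H\le Cd(H_r+\log(1/\epsilon))+\log(1/\delta)$. For finite $\Pi_{1:T}$, it also applies with $\mathcal H=\log(2|\Pi_{1:T}|/\delta)$. At the stated sample size, with probability at least $1-\delta$,

$$|P_nf_\pi-Pf_\pi|\le\tfrac12\max\{Pf_\pi,\tau\}\qquad\text{for all }\pi.$$

On this event, the definition (2) and antisymmetry give

$$P_nf_{\widehat\pi}\le\max_\pi(-P_nf_\pi)\le\tau/2.$$

If $Pf_{\widehat\pi}>\tau$, the same event would give $P_nf_{\widehat\pi}>\tau/2$. Thus $Pf_{\widehat\pi}\le\tau$, and $L_r(R_{\widehat\pi})\le\epsilon$. ∎

## C Proofs for Section 5

### C.1 Tournament and bagging inequalities

Assume $JB\ge1$. Then $j=\lceil1/B\rceil\le J$ and

$$(j-1)B<1\le jB.$$

Set

$$K=d\log q+\frac{d\log(eqT/j)}B+\frac{d\log(1/\epsilon)}{JB}+\log\frac1\delta,\qquad n=\lceil C_0K/\epsilon\rceil,$$

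where $C_0\ge1$ is a sufficiently large universal constant. The *mass* of a test is $p=\Pr(\chi(X,R^\star(X))=1)$.

**Lemma C.1 (Clean training error of a tournament).** *Fix at most two tests of the forms used in Section 5.1, and a constant $C_1\ge1$. Suppose each test either has window $J$, or has window $j$ and mass at most $C_1\epsilon JB$. In every test, the separation between the tournament's output and the teacher is at most $U(\pi^\star)$. For i.i.d. samples of any size at most $2n$,*

$$\mathbb Ee^{U(\pi^\star)/2}\le e^{C'n\epsilon},$$

*where $C'$ depends only on $C_1$.*

*Proof.* By antisymmetry, either the output or the teacher has a nonpositive score against the other. Their separation is therefore at most the larger of their $U$-values, which is $U(\pi^\star)$.

Fix a test with window $r$. Set $\Lambda=1/\epsilon$ if $r=J$, and $\Lambda=C_1JB$ otherwise. In both cases, $\Lambda\ge1$, $p\le\epsilon\Lambda$ and $rB\ge1$. Moreover,

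$$\frac{4dH_r+d\log\Lambda}{rB}\le C''K,\tag{8}$$

with $C''$ depending only on $C_1$. For $r=J$, this is immediate. For $r=j$, use $\log(JB)\le\log(T/j)+jB$.

Condition on the prompts, and let $m$ count those at which the teacher passes the filter. A comparison with the teacher is determined by the opponent's records at these prompts relative to $R^\star(x_i)$ and, if the filter uses it, $g_1(x_i)$. Apply Lemma B.1(2) to these at most $2m$ pairs, with parameter $2\Lambda$. The number $G$ of distinct comparisons satisfies

$$\log G\le4dH_r+d\log\Lambda+m/\Lambda.$$

By (6), the teacher's score in a comparison of separation $s$ is nonpositive with probability at most $e^{-rBs}$. Let $U_0$ be the teacher's $U$-value for this test alone. A union bound and (8) give

$$\Pr\big(U_0\ge C''K+m/\Lambda+t\mid\text{prompts}\big)\le e^{-t}\qquad(t\ge0).$$

Since $m$ is binomial with mean at most $2np$,

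$$\mathbb Ee^{U_0/2}\le2e^{C''K/2}\,\mathbb Ee^{m/(2\Lambda)}\le2e^{C''K/2+2np/\Lambda}\le2e^{C''K/2+2n\epsilon}.$$

Sum over the tests and use $\log2\le K\le n\epsilon$. ∎

For a weight $w:\mathcal X\to[0,1]$, and a tournament with output $\widehat\pi_W$ on a sample $W$, define

$$\mathrm{Err}_w(W)=\sum_iw(x_i)\,\mathbf 1\{d_{\rm H}(R_{\widehat\pi_W}(x_i),R^\star(x_i))\ge j\}.$$

Call a predictor $g$ *far* at $x$ if $d_{\rm H}(g(x),R^\star(x))>4(j-1)$. The weight is used only in the analysis and may depend on the teacher.

**Lemma C.2 (Generalization by bagging).** *Suppose $\mathbb Ee^{\mathrm{Err}_w(W)/6}\le e^\omega$ for i.i.d. samples of every size at most $2n$. With probability at least $1-3\delta$, the bagged tournament $g$ satisfies*

$$\mathbb E_X\big[w(X)\mathbf 1\{g\text{ is far at }X\}\big]\le C(K+\omega)/n.$$

*Proof.* **Witnesses.** Write $y=R^\star(x)$, and say that a vote *fails* at $x$ if $d_{\rm H}(v_W(x),y)>2(j-1)$. We claim that a failure yields a set $E\subseteq\Pi$ with $\nu_W(E)\ge1/2$, all of whose members satisfy $d_{\rm H}(R_\pi(x),y)\ge j$.

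For $j=1$, let $t$ be the first wrong position of the vote, and take $E=\{\pi:\pi(x,y_{<t})\ne y_t\}$. Another token won the plurality at this context, so $\nu_W(E)\ge1/2$. No member of $E$ has rollout $y$.

For $j>1$, take $E=\{\pi:d_{\rm H}(R_\pi(x),y)\ge j\}$. If $\nu_W(E)<1/2$, the balls of radius $j-1$ around $y$ and $v_W(x)$ would both have mass greater than $1/2$. They would intersect, contradicting the failure.

For any $k$ such witness sets, the logarithm of the number of membership patterns over $\pi\in\Pi$ is at most

$$CK+k/256.\tag{9}$$

For $j=1$, this follows from (4) with $V=1$ and $\Lambda=256$. For $j>1$, it follows from Lemma B.1(2), because then $j\le2/B$ and $dH_j\le2K$.

**Leave-one-out bound.** Fix a sample $W$ of size $m$, and let $I$ be a uniform subset of $[m]$. Define

$$p_i=\Pr_I\big(d_{\rm H}(R_{\widehat\pi_{W_I}}(x_i),R^\star(x_i))\ge j\mid i\in I\big).$$

Let $A$ contain the indices $i$ for which $v_{W_{-i}}$ fails at $x_i$ and $p_i\le1/4$. Choose a witness $E_i$ for each $i\in A$. These choices do not depend on $I$.

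The event $\widehat\pi_{W_I}\in E_i$ has probability at least $1/2$ given $i\notin I$, and at most $1/4$ given $i\in I$. Let $\sigma_i=1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. The Rademacher bound for a finite set of vectors and (9) give

$$\frac{|A|}8\le\mathbb E_I\max_{\pi\in\Pi}\sum_{i\in A}\sigma_i\mathbf 1\{\pi\in E_i\}\le\sqrt{2|A|\,(CK+|A|/256)}.$$

Thus $|A|\le CK$, with a larger constant. Every other failing index has $4p_i>1$, and $\sum_iw(x_i)p_i=2\mathbb E_I\mathrm{Err}_w(W_I)$. Hence

$$\sum_{i\le m}w(x_i)\mathbf 1\{v_{W_{-i}}\text{ fails at }x_i\}\le CK+8\,\mathbb E_I\mathrm{Err}_w(W_I).\tag{10}$$

**High probability.** For $n<m\le2n$, let

$$e_m=w(x_m)\mathbf 1\{v_{W_{<m}}\text{ fails at }x_m\},\qquad a_m=\mathbb E[e_m\mid W_{<m}].$$

Let $\mathcal G_m$ be generated by the multiset $\{W_1,\dots,W_m\}$ and by $W_{m+1},\dots,W_{2n}$. By exchangeability, $\bar e_m:=\mathbb E[e_m\mid\mathcal G_m]$ is the left side of (10) divided by $m$. For $m'>m$, both $e_{m'}$ and $\bar e_{m'}$ are $\mathcal G_m$-measurable.

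On $[0,1]$, we have $e^{-s}\le1-s/2$ and $e^s\le1+2s$. Conditioning along the forward and reverse filtrations, respectively, gives

$$\mathbb E\exp\sum_m(a_m/2-e_m)\le1,\qquad \mathbb E\exp\sum_m(e_m-2\bar e_m)\le1.$$

With probability at least $1-2\delta$, it follows that $\sum_ma_m\le4\sum_m\bar e_m+4\log(1/\delta)$.

By (10), $\sum_m\bar e_m\le CK+8Y$, where $Y$ is a fixed convex combination of variables $\mathrm{Err}_w(W_I)$ over deterministic index sets. Jensen's inequality gives $\mathbb Ee^{Y/6}\le e^\omega$. Hence $Y\le6(\omega+\log(1/\delta))$ with probability at least $1-\delta$. On these events, $\sum_ma_m\le C(K+\omega)$.

Finally, suppose more than half of the votes do not fail at $x$. Then more than half are also within $2(j-1)$ of $g(x)$. Some vote has both properties, so $g$ is not far at $x$. The quantity to be bounded is therefore at most $\frac2n\sum_ma_m$. ∎

### C.2 Proof of Theorem 5.1

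If $JB<1$, then $j=J$ and $\Gamma_J\ge JB/2$, so Theorem 4.2 with $r=J$ proves the claim. Otherwise, use $K$ and $n$ from Appendix C.1. We analyze each stage conditionally on the earlier ones.

**First stage.** We have $\Gamma_j\ge1-1/e$ and

$$JBK\ge dH_j+d\log(1/\epsilon)+\log(1/\delta).$$

Theorem 4.2 gives $L_j(g_1)\le\epsilon JB$ with probability at least $1-\delta$. This conclusion is trivial if $\epsilon JB\ge1$.

Write $k_1(x)=d_{\rm H}(g_1(x),R^\star(x))$. Whenever $k_1\le9(j-1)$, we have $k_1\le9(j-1)\min\{k_1,j\}/j$. Consequently,

$$\Pr(k_1\ge j)\le\epsilon JB,\qquad \frac1J\,\mathbb E\big[k_1\mathbf 1\{k_1\le9(j-1)\}\big]\le9(j-1)B\epsilon\le9\epsilon.\tag{11}$$

**Second stage.** By (11), Lemma C.1 applies with $C_1=1$. Take

$$w(x)=\max\{j/J,\ \ell_J(g_1(x),R^\star(x))\}.$$

Consider a sample prompt at which the tournament's output makes $k\ge j$ token errors. There are two cases.

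- If the output and the teacher both pass the second filter, the prompt contributes $1\ge w(x)$ to their separation in that test.
- Otherwise, one of their rollouts is within distance $j-1$ of $g_1(x)$. Hence $k_1(x)\le2k$, and $w(x)$ is at most twice the prompt's contribution to their separation in the first test.

Thus $\mathrm{Err}_w\le3U(\pi^\star)$. Lemmas C.1 and C.2 give, with probability at least $1-3\delta$,

$$\mathbb E\big[w(X)\mathbf 1\{g_2\text{ is far at }X\}\big]\le C\epsilon.\tag{12}$$

Since $w\ge j/J\ge1/(JB)$, the probability that $g_2$ is far is at most $C\epsilon JB$. At every $x\in\mathcal D$, either $k_1(x)\ge j$ or $g_2$ is far. Therefore

$$\mu(\mathcal D)\le C\epsilon JB.\tag{13}$$

**Third stage.** By (13), Lemma C.1 applies with a universal $C_1$. For the weight $\mathbf 1_{\mathcal D}$, we have $\mathrm{Err}_{\mathbf 1_{\mathcal D}}\le U(\pi^\star)$. Lemma C.2 gives, with probability at least $1-3\delta$,

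$$\Pr(X\in\mathcal D,\ g_3\text{ is far at }X)\le C\epsilon.\tag{14}$$

**Total risk.** Outside $\mathcal D$, the output is $g_1$. Where $g_2$ is far, its loss is at most $w$. Where $g_2$ is not far, the triangle inequality gives $k_1\le9(j-1)$. By (11) and (12), the risk outside $\mathcal D$ is at most $C\epsilon$.

On $\mathcal D$, the loss is at most $\mathbf 1\{g_3\text{ is far}\}+4(j-1)/J$. By (13), (14) and $(j-1)B<1$, this region also contributes at most $C\epsilon$.

Thus $5n$ examples give risk at most $C\epsilon$ with probability at least $1-7\delta$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

### C.3 Proof of Theorem 5.2

The upper bounds follow from Theorem 5.1, because $\log(eqT/j)\le(1+\log q)\log(eT/j)$ and final-answer loss is at most $\ell_1$. The lower bounds need one more cell.

**The parity cell.** Identify $a,b$ with $0,1$, and fix an integer $k$ with $T/3\le k<T$. Index prompts $u$ and parameters $\theta$ by $\mathbb F_2^k$. Set

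$$y_\theta(u)=\big(\theta_1,\dots,\theta_k,\underbrace{\langle u,\theta\rangle,\dots,\langle u,\theta\rangle}_{T-k}\big).$$

We call the last $T-k$ tokens the *tail*. For $|s|<k$, the set $\{\theta:\pi_\theta(u,s)=b\}$ is empty or specified by a prefix of $\theta$. For $|s|\ge k$, it is empty or a singleton. The cell is therefore laminar.

**Lemma C.3 (Unpredictability of the tail).** *Suppose $10^4\le A\le T$ and $A\Gamma_{T-k}\le TB$. After $m\le\log A/(4B)$ examples from the parity cell, any prediction of a given tail token on a fresh prompt errs with probability at least $1/4$.*

*Proof.* Let $P_0,P_1$ be the laws of the corrupted tail for the two parities, and let $\bar P=(P_0+P_1)/2$. For $i=0,1$,

$$\chi^2(P_i\|\bar P)=\frac12\sum_z\frac{(P_0(z)-P_1(z))^2}{P_0(z)+P_1(z)}\le\sum_z\Big(\sqrt{P_0(z)}-\sqrt{P_1(z)}\Big)^2=2\Gamma_{T-k}.$$

Let $\mathbb P$ be the joint law of $\theta$ and the sample. Obtain $\mathbb Q$ by replacing every observed tail with an independent draw from $\bar P$. Then

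$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{2m\Gamma_{T-k}}.$$

Under $\mathbb Q$, the only information about each bit of $\theta$ is its $m$ noisy copies. Any guess $\widehat\theta$ is thus correct with probability at most $(1-\rho^{2m}/4)^k$. By Cauchy–Schwarz,

$$\mathbb P(\widehat\theta=\theta)^2\le\exp\big(2m\Gamma_{T-k}-k\rho^{2m}/4\big).$$

The hypotheses give

$$\frac{k\rho^{2m}}4\ge\frac TA\cdot\frac{\sqrt A}{12}\ge\frac TA\Big(\tfrac12\log A+3\Big)\ge2m\Gamma_{T-k}+3.$$

The posterior $\nu$ of $\theta$ therefore satisfies $\mathbb E\max_\theta\nu(\theta)\le e^{-3/2}<1/4$.

Let $\widehat\nu(u)=\sum_\theta\nu(\theta)(-1)^{\langle u,\theta\rangle}$. For a fresh uniform $u$, Parseval's identity gives

$$\mathbb E_u\widehat\nu(u)^2=\sum_\theta\nu(\theta)^2\le\max_\theta\nu(\theta).$$

Hence $\mathbb E|\widehat\nu(u)|\le1/2$. The Bayes error for the parity is $\mathbb E(1-|\widehat\nu(u)|)/2\ge1/4$. ∎

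**Parts (i) and (ii).** We first prove the lower bound $cd\log(eT/j)/(\epsilon B)$. If $j=J$ or $T/j<10^4$, it follows from Theorem 4.1.

Otherwise, $j=\lceil1/B\rceil$, and $A=T/j$ satisfies $10^4\le A\le\min\{T,TB\}$. Apply Lemma C.3 with $k=\lfloor T/2\rfloor$. The tail occupies at least half of the trace, so the Bayes token risk is at least $1/8$. Since $\ell_J\ge\ell_T$, Lemma B.3 with $m_0=\log(T/j)/(4B)$ gives the claimed bound.

Together with Theorem 4.1, this proves the lower bound in (3) with $J\Delta$ in place of $JB$. In the Huber regime, $\Delta\le4B$, which proves (i). If $\epsilon\ge(eT/j)^{-J}$, then

$$\frac{\log(1/\epsilon)}{JB}\le\frac{\log(eT/j)}B,$$

which proves (ii).

**Part (iii).** For $J=1$, the $\log(1/\epsilon)$ and $\log(1/\delta)$ constructions in Appendix B.2 vary only the last token. Their proofs apply unchanged to final-answer loss.

For $T\ge10^4$, apply Lemma C.3 with $k=T-1$ and $A=T$, which is allowed because $\Gamma_1\le B$. For $T<10^4$, use the single-prompt cell of Appendix B.2. Its last token has Bayes error at least $1/(4e)$ whenever $m\le1/(2B)$. In both cases, Lemma B.3 gives the remaining lower bound

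$$c\,\frac d\epsilon\left(1+\frac{\log(eT)}B\right).\qquad∎$$
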